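# Limit Laws of Local Linear Sensitivity Estimators on Models With Unbounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Veiga, Wahl and Gamboa proposed two local linear estimators of a first-order sensitivity index, analyzed them for bounded inputs, and applied them to Gaussian ones. We find their limit laws for inputs with Weibull-type tails, including the Gaussian. We assume smooth conditional moments, noise with a limiting shape in the tails, a compactly supported kernel, nonrandom bandwidths of polynomial order, and an auxiliary input sample much larger than the number $n$ of model runs. Besides the usual Gaussian term, the plug-in estimator has an independent error with a Lévy law, of order $1/(nh^2)$ up to an explicit logarithmic factor, where $h$ is the bandwidth. Unless its leading bias constant vanishes, it can be root-$n$ normal only when the tails are lighter than an explicit threshold. With suitable bandwidths, the residual-based estimator is root-$n$ normal on both sides of this threshold. The same Lévy term enters the integrated squared error of local linear regression. For a Gaussian design, independent noise and a non-affine regression function, the best rate over these bandwidths is $(n\log n)^{-2/3}$, instead of $n^{-4/5}$.

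---

When the parameters of a physical model have been fitted to experiments, their uncertainty is usually summarized by a multivariate normal law. The inputs of the subsequent sensitivity analysis are then correlated, and they are also unbounded. The first feature has received much attention, while the second is generally treated as a technicality.

Let $Y=\eta(\mathbf X)$ be the output of the model and let $X$ be one coordinate of the input vector $\mathbf X$. Its first-order sensitivity index is
$$S=\frac{\operatorname{Var}(\mathbb E(Y|X))}{\operatorname{Var}(Y)}=1-\frac{\mathbb E(\operatorname{Var}(Y|X))}{\operatorname{Var}(Y)} .$$
Da Veiga, Wahl and Gamboa (2008) turned each of these expressions into an estimator. They fit the conditional mean or variance by local linear regression on $n$ model runs, and evaluate the fit on a large second sample of inputs. Their theory assumes that $X$ has compact support, whereas two of their three examples have Gaussian inputs. It gives no limit law and, as they point out, no reason to prefer one estimator to the other.

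In this paper we ask what the two estimators do when the input really is Gaussian, or more generally has tails like $\exp(-c|x|^\beta/\beta)$. Far in the tails, a smoothing window sometimes contains only two design points, which nearly coincide. The line through them is very steep. We show that the few steepest lines can dominate the error of the estimator based on the conditional mean, while the other estimator is unaffected.

The result is simplest for polynomial models with Gaussian inputs and $S<1$. Take a compactly supported kernel, nonrandom bandwidths of polynomial order and a second sample of size $n'\gg n$, and suppose that the leading bias constant is nonzero. The behavior of the first estimator then depends on the degree of the polynomial $\operatorname{Var}(Y|X=x)$. In degree zero it is root-$n$ normal and centered only in a logarithmically narrow range of bandwidths. In degree two it can be root-$n$ consistent, but its limit is not normal. In higher degree it cannot be root-$n$ consistent. The second estimator is root-$n$ normal in all three cases, over a wide range of bandwidths.

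Section 1 reviews earlier work. Section 2 states the results, Section 3 gives analytical examples, and Section 4 discusses their scope. The precise assumptions and the proofs are in the appendix.

## 1. SMOOTHING WITH UNBOUNDED INPUTS

### 1.1 Results Under Compact Support

Write $m(x)=\mathbb E(Y|X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$. For a kernel $K$ and a bandwidth $h_1$, Da Veiga et al. (2008) expand the conditional bias of their estimator of $\operatorname{Var}(m(X))$ as $M_1h_1^2+M_2/(nh_1)$, where
$$M_1=\mu_2\operatorname{Cov}(m(X),m''(X)),\qquad M_2=\int K^2\int\sigma^2(x)\,dx,\qquad \mu_2=\int u^2K(u)\,du .$$
For a Gaussian linear model $M_2$ is infinite. One might hope that it suffices to cut the integral at the range of the data, at the cost of a logarithm. We shall see that the true term is larger by a factor of about $1/h_1$, and that it remains random in the limit.

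Central limit theorems for related smoothing estimators avoid the tails. Doksum and Samarov (1995) discard regions of low density through a weight function. Huang and Chen (2008), Da Veiga and Gamboa (2013) and Da Veiga et al. (2023) assume compact support. Other constructions use ranks (Gamboa et al. 2022) or influence function corrections (Dette and Han 2026). None of these results describes the two estimators studied here on an unbounded input.

### 1.2 Local Linear Fits on Sparse Designs

The closest earlier work is that of Seifert and Gasser (1996). They showed that local polynomial fits with the usual compactly supported weights have infinite unconditional variance, traced this to sparse regions of the design, and proposed remedies. See also Cheng, Hall and Titterington (1997). Local polynomial estimates are known not to be universally consistent (Györfi et al. 2002), and pointwise rates at a zero of the design density were found by Hall et al. (1997) and Gaïffas (2004).

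An infinite variance can be caused by events of vanishing probability, so it does not determine the error on a typical sample. Our results give the exact order of that error and its limit law. To our knowledge both are new. The proofs combine two classical tools: Jacobi's expression of a least squares line as an average of two-point lines (see Wu 1986), and the construction of a stable law from its largest terms (LePage, Woodroofe and Zinn 1981). Small denominators produce stable limits in a similar way in inverse probability weighting (Ma and Wang 2020).

## 2. LIMIT LAWS OF THE ESTIMATORS

### 2.1 Definition of the Estimators

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample of $(X,Y)$, and let $(\tilde X_j)_{j\le n'}$ be an independent i.i.d. sample of $X$. Denote by $f$ the density of $X$, and put
$$\xi=Y-m(X),\qquad \xi_i=Y_i-m(X_i),\qquad \mu=\mathbb EY,\qquad \sigma_Y^2=\operatorname{Var}(Y).$$

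The estimate $\hat m(x)$ is the value at $x$ of the least squares line with weights $K((X_i-x)/h_1)$. If only one weight is positive, $\hat m(x)$ is the corresponding response. If none is, $\hat m(x)=0$. The estimate $\hat\sigma^2(x)$ is obtained in the same way from the squared residuals $(Y_i-\hat m(X_i))^2$, with bandwidth $h_2$.

Let $\hat T_1$ be the sample variance of the $\hat m(\tilde X_j)$, let $\hat T_2$ be the sample mean of the $\hat\sigma^2(\tilde X_j)$, and let $\hat\sigma_Y^2$ be the sample variance of the $Y_i$. The two estimators of $S$ are
$$\hat S^{(1)}=\hat T_1/\hat\sigma_Y^2,\qquad \hat S^{(2)}=1-\hat T_2/\hat\sigma_Y^2 .$$

### 2.2 The Scale of the Tail Error

Two exponents describe the tails. The first is $\beta>0$, such that $-(\log f)'(x)\sim c\operatorname{sgn}(x)|x|^{\beta-1}$ as $|x|\to\infty$. The second is $\alpha\ge0$, such that the law of $\xi/|x|^\alpha$ given $X=x$ tends to a limit $\nu_\pm$ as $x\to\pm\infty$. A standard normal input has $\beta=2$ and $c=1$, and noise independent of $X$ has $\alpha=0$. Put
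$$x_n=\Big(\frac\beta c\log(nh_1)\Big)^{1/\beta},\qquad k_n=\frac1{c\,h_1x_n^{\beta-1}},\qquad a_n=\frac{x_n^{2\alpha}k_n^2}{n}=\frac{x_n^{2(\alpha+1-\beta)}}{c^2\,nh_1^2}. \tag{1}$$

These quantities have a simple interpretation. Near $\pm x_n$ a window contains a bounded number of points on average, and about $k_n$ points lie in this zone. The closest two are about $h_1/k_n$ apart. The line through them reaches height $x_n^\alpha k_n$ on a set of probability $1/n$, which gives a squared error of order $a_n$.

The limit law involves the constants
$$\gamma=\sum_{\pm}\iint|z-z'|\,\nu_\pm(dz)\,\nu_\pm(dz'),\qquad \Theta=\Gamma(9/2)\int_0^\infty\!\!\int_0^\infty\frac{\sqrt{A(l,r)}}{(l+r)^{9/2}}\,dl\,dr,\qquad b=\sqrt{\frac\pi2}\,\Theta\gamma,$$
where
$$A(l,r)=\tfrac13\big[(\min(l,2)-1)^3+(\min(r,2)-1)^3\big]_+ .$$
The function $A$ is bounded and vanishes for $l+r\le2$, so $\Theta$ is finite. Numerically, $\Theta\approx0.31$.

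### 2.3 Asymptotic Properties of the Estimators

Assumptions (A0)–(A4) and (B0) are listed in Section A.1. In particular, the kernel is supported on $[-1,1]$, the bandwidth satisfies $n^{-1+\delta}\le h_1\le n^{-\delta}$ for some $\delta>0$, and $n'/n\to\infty$. The letters $G,G'$ denote independent standard normal variables. The law of $b^2/G^2$ is the Lévy law, that is, the positive stable law of index $1/2$. It has no mean.

**Theorem 1.** *Under (A0)–(A4), there are nonnegative random variables $L_n$, converging in distribution to $b^2/G^2$, such that*
$$\int(\hat m-m)^2f=\frac{\mu_2^2}{4}\,\mathbb E\big(m''(X)^2\big)\,h_1^4+a_nL_n+o_P(h_1^4+a_n).$$
*For every centered square integrable $\varphi(X,Y)$, the variables $L_n$ and $n^{-1/2}\sum_i\varphi(X_i,Y_i)$ are asymptotically independent.*

*Remark 1.* Consider a Gaussian design with $\alpha=0$ and $m$ not affine. At the customary bandwidth $h_1\asymp n^{-1/5}$, the integrated squared error has exact order $n^{-3/5}/\log n$ in probability. The best order under (A0) is $(n\log n)^{-2/3}$, attained for $h_1\asymp(n\log n)^{-1/6}$. The Lévy term depends on the support of the kernel but not on its shape.

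**Theorem 2.** *Under (A0)–(A4), with the same $L_n$,*
$$\hat T_1-\operatorname{Var}(m(X))=\frac2n\sum_{i=1}^n(m(X_i)-\mu)\,\xi_i+M_1h_1^2+a_nL_n+o_P\big(n^{-1/2}+h_1^2+a_n\big).$$

*Remark 2.* The usual conditions $h_1\to0$ and $nh_1\to\infty$ do not ensure consistency. If $h_1=n^{-\theta}$ with $1/2<\theta<1$, then $\hat T_1\to\infty$ in probability.

Assumption (B0) below requires $\sigma^2$ to be smooth and both bandwidths to lie in $[n^{-1/2+\delta},n^{-\delta}]$.

**Theorem 3.** *Under (A0)–(A4) and (B0), with $V_1=\frac12\mu_2\,\mathbb E\big((\sigma^2)''(X)\big)$,*
$$\hat T_2-\mathbb E(\sigma^2(X))=\frac1n\sum_{i=1}^n\big(\xi_i^2-\sigma^2(X_i)\big)+V_1h_2^2+O_P(h_1^4)+o_P\big(n^{-1/2}+h_2^2\big).$$

*Remark 3.* Two facts protect $\hat T_2$. It evaluates $\hat m$ only at design points, where the fit does not extrapolate. Moreover, it is linear in the weights of the second fit, whereas $\hat T_1$ is quadratic in the weights of the first.

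The Gaussian kernel behaves better than compactly supported ones in the analysis of Seifert and Gasser (1996). However, it does not remove the polynomial loss in Theorem 1.

**Proposition 1.** *Assume (A0) and (A2)–(A4), and let $K$ be the standard normal density. Then*
$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \mathbb P\Big(\int(\hat m-m)^2f\le\frac{\varepsilon\,a_n}{\log n}\Big)=0 .$$

### 2.4 Consequences for Sensitivity Analysis

Put $U=(Y-\mu)^2-\sigma_Y^2$ and
$$\varphi_1=\frac{2(m(X)-\mu)\xi-SU}{\sigma_Y^2},\qquad \varphi_2=\frac{(1-S)U-\xi^2+\sigma^2(X)}{\sigma_Y^2},\qquad \tau_j^2=\mathbb E(\varphi_j^2).$$

**Corollary 1.** *Assume (A0)–(A4).*

1. *Let $\beta>\alpha+1$. Then $\sqrt n(\hat S^{(1)}-S)\Rightarrow\tau_1G'$ if*
$$(\log n)^{(\alpha+1-\beta)/\beta}\ll n^{1/4}h_1\ll1 .$$
*When $M_1\ne0$, this condition is also necessary.*
2. *Let $\beta=\alpha+1$. If $n^{1/4}h_1\to t\in(0,\infty)$, then*
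$$\sqrt n(\hat S^{(1)}-S)\Rightarrow\tau_1G'+\frac1{\sigma_Y^2}\Big(M_1t^2+\frac{b^2}{c^2t^2G^2}\Big).$$
*When $M_1\neq0$, no bandwidth satisfying (A0) gives $\sqrt n(\hat S^{(1)}-S)$ a normal limit.*
3. *Let $\beta<\alpha+1$ and $M_1\ne0$. Then $\sqrt n\,|\hat S^{(1)}-S|\to\infty$ in probability for every bandwidth satisfying (A0).*
4. *For all $\alpha$ and $\beta$, if (B0) holds with $h_1=o(n^{-1/8})$ and $h_2=o(n^{-1/4})$, then $\sqrt n(\hat S^{(2)}-S)\Rightarrow\tau_2G'$.*

## 3. EXAMPLES

In this section $X_1,X_2,X_3$ denote coordinates of $\mathbf X$. Let $\mathbf X$ be Gaussian with an arbitrary covariance matrix, let the input of interest $X$ be standardized, and let $\eta$ be a polynomial with $S<1$.

Write $\mathbf X=\mathbf vX+\mathbf R$ with $\mathbf R$ independent of $X$. Then $\xi=\sum_{j\le\alpha}X^jC_j(\mathbf R)$, where the $C_j$ are centered polynomials and $C_\alpha(\mathbf R)$ is not almost surely zero. Hence $\sigma^2$ is a polynomial of degree $2\alpha$, and $\nu_\pm$ is the law of $(\pm1)^\alpha C_\alpha(\mathbf R)$. All our assumptions on $(X,Y)$ hold, with $\beta=2$. The first three cases of Corollary 1 correspond to $\alpha=0$, $\alpha=1$ and $\alpha\ge2$.

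The first example of Da Veiga et al. (2008) is $Y=X_1+X_2+X_3$. Here $\alpha=0$ and $b^2=8\Theta^2(1-S)\sigma_Y^2$. Take $h_1=n^{-1/3}$, which balances the orders $h_1^2$ and $1/(nh_1)$ of the compact support expansion. Theorem 2 gives
$$n^{1/3}\log n\;(\hat S^{(1)}-S)\Rightarrow\frac{6\,\Theta^2(1-S)}{G^2}.$$
Thus the index is overestimated with probability tending to one, and the error is much larger than $n^{-1/2}$. For bandwidths as in cases 1 and 4, a Gaussian moment computation gives
$$\tau_2^2=4S(1-S)^2,\qquad \tau_1^2=\tau_2^2+2S^2(2S-1).$$
In that regime the second estimator has the smaller asymptotic variance exactly when $S>1/2$.

Next let $X_1,X_2$ be standard normal with correlation $\rho$, $0<|\rho|<1$, and consider the index of $X_1$. For $Y=X_1^3+X_1X_2$ we find
$$m(x)=x^3+\rho x^2,\qquad \sigma^2(x)=(1-\rho^2)x^2,\qquad M_1=18\mu_2 .$$
This is the critical case, where the root-$n$ limit of $\hat S^{(1)}$ is the sum of a normal variable and a Lévy variable.

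For $Y=X_2^3$ we find $\alpha=2$ and $M_1=18\mu_2\rho^4$. No bandwidth satisfying (A0) makes $\hat S^{(1)}$ root-$n$ consistent. In all three examples, $\hat S^{(2)}$ is root-$n$ normal with $h_1=h_2=n^{-1/3}$.

## 4. DISCUSSION AND CONCLUSION

For the unbounded inputs considered here, the results give a theoretical reason to prefer the residual-based estimator. They also show that truncation, which Da Veiga et al. (2008) mention as a way of relaxing compact support, cannot be confined to the proofs. The untruncated $\hat T_1$ has a different limit theory.

The loss is due to the smoother and can be repaired, in the spirit of Seifert and Gasser (1996). Replace $\hat m(x)$ by the Nadaraya–Watson average wherever the absolute values of the local linear weights sum to more than $\log n$. By Lemma 1(c), for large $n$ this changes nothing on the set $\mathcal R$ of the appendix. On the remaining set $\mathcal I$, whose $f$-mass is $O_P(k_n/n)$, the conditional mean squared error becomes $n^{o(1)}$. The integrated squared error is then $O_P(h_1^4+n^{o(1)}/(nh_1))$.

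We have treated only local linear fits with global nonrandom bandwidths. In particular, we make no claim about the numerical results of Da Veiga et al. (2008), whose bandwidths were chosen from the data. Data-driven bandwidths, higher polynomial orders and the limit law for the Gaussian kernel remain to be studied.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Assumptions

**(A0)** The bandwidth $h_1$ is nonrandom, $n^{-1+\delta}\le h_1\le n^{-\delta}$ for some $\delta>0$, and $n'/n\to\infty$.

**(A1)** $K$ is a bounded even probability density, continuous and positive on $(-1,1)$ and zero elsewhere.

**(A2)** $f=e^{-W}$ with $W\in C^1(\mathbb R)$, and $W'(x)\sim c\operatorname{sgn}(x)|x|^{\beta-1}$ as $|x|\to\infty$, for some $c,\beta>0$.

**(A3)** $m\in C^2(\mathbb R)$ and $m''$ has at most polynomial growth.

**(A4)** For some $\alpha\ge0$, put $s(x)=(1+|x|)^\alpha$ and $\zeta=\xi/s(X)$. Then $\sup_x\mathbb E(\zeta^4|X=x)<\infty$, the law of $\zeta$ given $X=x$ converges weakly to $\nu_\pm$ as $x\to\pm\infty$, and $\gamma>0$.

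**(B0)** The bandwidths are nonrandom and $n^{-1/2+\delta}\le h_1,h_2\le n^{-\delta}$ for some $\delta>0$. Moreover $\sigma^2\in C^2(\mathbb R)$ and $(\sigma^2)''$ has at most polynomial growth.

Assumption (A1) covers the uniform, Epanechnikov and truncated Gaussian kernels. The condition $\gamma>0$ says that $\nu_+$ and $\nu_-$ are not both degenerate.

### A.2 Preliminary Lemmas

Write $h=h_1$ and $\lambda(x)=nhf(x)$, and let $\mathbb E_{\mathbb X}$ denote expectation given $X_1,\dots,X_n$. The positive constants $C,q,\kappa$ may change from line to line, and $\psi(x)$ stands for a bound $C(1+|x|)^q$. Factors written $n^{o(1)}$ are nonrandom, and $n$ is always large. By (A0), $k_n=n^{o(1)}/h$ exceeds a positive power of $n$, $k_n=o(n)$, and
$$n^{o(1)}/(nh)=o(a_n).\tag{2}$$

Let $I_n=\{|x|\le(\log n)^{2/\beta}\}$. Since $W(x)\sim c|x|^\beta/\beta$, with probability tending to one all the $X_i$ lie in $\frac12I_n$, and then the fits vanish outside $I_n$. The integral of $\psi f$ outside $I_n$ is smaller than any power of $1/n$. We may therefore restrict all integrals to $I_n$. On $I_n$ we have $\psi\le n^{o(1)}$, and $f$ and $s$ vary by a factor $1+o(1)$ over distances $O(h)$, uniformly.

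The *window* of $x$ is $(x-h,x+h)$, and $N(x)$ is the number of design points in it. For these points put $u_i=(X_i-x)/h$ and $K_i=K(u_i)$. Let
$$g(x)=\min_{i\ne j}|u_i-u_j|,\qquad Q(x)=\max(1,2/g(x)),$$
with $g(x)=\infty$ if $N(x)\le1$. Write $\hat m(x)=\sum_iw_i(x)Y_i$ and
$$\Delta=\hat m-m=B+Z,\qquad B=\sum_iw_im(X_i)-m,\qquad Z=\sum_iw_i\xi_i .$$
Given the design, the $\xi_i$ are independent and centered. So (A4) gives
$$\mathbb E_{\mathbb X}Z^j\le Cs^j\|w\|_2^j,\qquad j=2,4.\tag{3}$$

Partition the line into cells of length $h/8$. Call a cell *balanced* if it contains between half and twice its expected number of design points. Let $\mathcal R$ be the set of $x\in I_n$ such that all cells meeting the window of $x$ are balanced, and let $\mathcal I=I_n\setminus\mathcal R$.

**Lemma 1.**

(a) *We have $\|w\|_2\le\|w\|_1\le Q$ and $|B|\le\psi$. Where $N\ge2$, we have $|B|\le h^2\psi$.*

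(b) *At design points, $\|w(X_i)\|_2\le C$. If the window of $x$ contains two points with $|u_i|,|u_j|\le1-\varepsilon$ and $|u_i-u_j|\ge\varepsilon$, then $\|w(x)\|_2\le C_\varepsilon$.*

(c) *On $\mathcal R$, we have $N\ge2$, $\max_i|w_i|\le C/\lambda$, $\|w\|_1\le C$ and $\|w\|_2^2\le C/\lambda$.*

(d) *A fixed compact set lies in $\mathcal R$ with probability tending to one. Uniformly on it, $\lambda w_i=(1+o_P(1))K_i$ and $B/h^2=\frac12\mu_2m''+o_P(1)$.*

*Proof.* The assertions are immediate when $N\le1$, so let $N\ge2$. With $\Sigma_j=\sum_iK_iu_i^j$, the weights are
$$w_i=\frac{K_i(\Sigma_2-u_i\Sigma_1)}{D},\qquad D=\Sigma_0\Sigma_2-\Sigma_1^2=\sum_{i<j}K_iK_j(u_i-u_j)^2.\tag{4}$$
Grouping terms by pairs gives Jacobi's identity
$$\hat m(x)=\sum_{i<j}p_{ij}\ell_{ij}(x),\qquad p_{ij}=\frac{K_iK_j(u_i-u_j)^2}{D},\qquad \ell_{ij}(x)=\frac{u_jY_i-u_iY_j}{u_j-u_i}.\tag{5}$$
The $p_{ij}$ sum to one, and $\ell_{ij}$ is the line through two observations. Its two coefficients have absolute sum at most $2/g$. Applied to the values of $m$, its error is $\frac12|m''(y)(x-X_i)(x-X_j)|$ for some $y$ in the window. This proves (a).

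Since $w_i/K_i$ is affine in $u_i$, the vector $w$ minimizes $\sum z_i^2/K_i$ subject to $\sum z_i=1$ and $\sum z_iu_i=0$. Hence $\|w\|_2^2\le\|K\|_\infty\sum z_i^2/K_i$ for every such $z$. Taking $z$ supported on one point, or on two, gives (b).

On $\mathcal R$ we have $N\le C\lambda$. Each of the ranges $u\in[-1/2,-1/8]$ and $u\in[1/8,1/2]$ contains a whole cell, hence at least $\lambda/17$ points. So $D\ge\lambda^2/C$, and (c) follows from (4).

On a compact set, $\lambda\ge n^\delta/C$. By Chernoff's inequality and a union bound, for each fixed $\varepsilon$ the counts in cells of length $\varepsilon h$ are uniformly $1+o_P(1)$ times their means. Riemann sums then give $\Sigma_j/\lambda\to\int u^jK$ uniformly in probability. Now (d) follows from (4) and Taylor's formula. ∎

Let $\mathcal E(y)$ be the event that some cell meeting $[y-2h,y+2h]$ is unbalanced. If $x\in\mathcal I$, it occurs for all $y$ with $|y-x|\le h$. Conditionally on the positions of up to three specified design points, Chernoff's inequality gives
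$$\mathbb P(\mathcal E(y)\mid\cdot\,)\le Ce^{-\kappa\lambda(y)}.\tag{6}$$
Indeed, the bound is trivial for bounded $\lambda$, and three points are negligible for large $\lambda$.

For $t\ge1$, the expected number of pairs in the window of $x$ with $|u_i-u_j|<2/t$ is at most $C\lambda^2/t$. Using (6) and absorbing powers of $\lambda$ into the exponential, we get for all $t>0$
$$\mathbb P(x\in\mathcal I,\ Q(x)>t)\le Ce^{-\kappa\lambda(x)}\min(1,1/t).\tag{7}$$

**Lemma 2.** *For fixed $j\ge0$, $\kappa>0$ and Borel $J\subset(0,\infty)$, with $C$ independent of $J$,*
$$\int_{I_n}s^je^{-\kappa\lambda}\mathbf 1_{\{\lambda\in J\}}f\le C\,\frac{x_n^{j\alpha}k_n}{n}\Big(\int_Je^{-\kappa t}dt+o(1)\Big).\tag{8}$$
*Moreover, for $R'\ge1$,*
$$\mathbb P\big(\sup_{\mathcal I}Q>R'k_n\big)\le C/R'+o(1),\tag{9}$$
*and*
$$\int_{\mathcal I}Qf=O_P\Big(\frac{n^{o(1)}}{nh}\Big),\qquad\int_{\mathcal I}s^2Q^2f=O_P(a_n),\qquad\int_{\mathcal I}s^4Q^4f=O_P(na_n^2).\tag{10}$$

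*Proof.* The regions $\lambda>(nh)^{1/2}$ and $\lambda<(nh)^{-1}$ contribute at most $n^{o(1)}(nh)^{-2}=o(k_n/n)$ to (8). In between, $W$ lies in $[\frac12\log(nh),2\log(nh)]$, so $|x|\asymp x_n$ and $|W'|\asymp x_n^{\beta-1}$. There $\lambda$ is monotone in each tail, and $f\,dx=|d\lambda|/(nh|W'|)$. This gives (8).

The event in (9) requires a pair with $|X_i-X_j|<2h/(R'k_n)$ for which $\mathcal E(X_i)$ occurs. By (6) and (8), the expected number of such pairs with $X_i\in I_n$ is at most
$$\frac{Cn}{R'k_n}\int_{I_n}\lambda e^{-\kappa\lambda}f\le\frac C{R'} .$$

Finally, integrating (7) gives, for $T\ge1$ and $j=2,4$,
$$\mathbb E\big(\min(Q(x),T)^j\,\mathbf 1_{\{x\in\mathcal I\}}\big)\le CT^{j-1}e^{-\kappa\lambda(x)}.\tag{11}$$
For $j=1$ the same holds with $1+\log T$ in place of $T^{j-1}$. Take $T=R'k_n$. Then (8), (9) and Markov's inequality give (10). ∎

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered design, let $\zeta_{(j)}$ be the corresponding values of $\zeta$, and put $g_j=(X_{(j+1)}-X_{(j)})/h$. For fixed $R>2$, call the pair $(j,j+1)$ *retained* if $\lambda(X_{(j)})\in[1/R,R]$ and $k_ng_j\le R$.

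**Lemma 3.** *The point process formed by the vectors*
$$(t,v,l,r,z,z')=\big(\lambda(X_{(j)}),\ k_ng_j,\ g_{j-1},\ g_{j+1},\ \zeta_{(j)},\ \zeta_{(j+1)}\big)$$
*of the retained pairs converges in distribution to the finite Poisson process on $[1/R,R]\times(0,R]\times(0,\infty)^2\times\mathbb R^2$ with intensity*
$$t^3e^{-t(l+r)}\,dt\,dv\,dl\,dr\;(\nu_-^{\otimes2}+\nu_+^{\otimes2})(dz,dz').\tag{12}$$
*All retained pairs satisfy $|X_{(j)}|\sim x_n$, uniformly.*

*Proof.* Let $F$ be the distribution function of $X$. By l'Hôpital's rule, $F(x)\sim f(x)/(c|x|^{\beta-1})$ as $x\to-\infty$. Suppose that $nF(x)/k_n$ stays in a compact subset of $(0,\infty)$. Then $\log(1/F(x))\sim\log(nh)$, and so, uniformly,
$$|x|\sim x_n,\qquad\lambda(x)\sim nF(x)/k_n .$$
The right tail is analogous. Since $f$ is positive, continuous and eventually monotone in each tail, the set $\{1/R\le\lambda\le R\}$ lies in these two zones.

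Represent $F(X_{(j)})$ as $(e_1+\dots+e_j)/(e_1+\dots+e_{n+1})$, with independent standard exponential variables $e_i$. By the law of large numbers, with probability tending to one the retained pairs of the left tail have $k_n/(2R)\le j\le2Rk_n$. Uniformly over these indices and their neighbors, the mean value theorem gives
$$\lambda(X_{(j)})=(1+o_P(1))\,j/k_n,\qquad g_j=(1+o_P(1))\,e_{j+1}k_n/j .$$
Thus we need only consider the indices in this range with $e_{j+1}\le3R^2/k_n$.

These are independent events of probability $O(1/k_n)$. The corresponding points $(j/k_n,k_ne_{j+1})$ therefore converge to a unit rate Poisson process on $[1/(2R),2R]\times[0,3R^2]$. The probability that two selected indices differ by at most two is $O(1/k_n)$. Outside this event, and given the selected points, the neighbors $e_j,e_{j+2}$ are independent exponentials, conditioned at most on exceeding $3R^2/k_n\to0$.

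The substitution $t=j/k_n$, $v=k_ne_{j+1}/t$, $l=e_j/t$, $r=e_{j+2}/t$ now yields the density in (12). The boundary of the retention region has zero intensity, so the factors $1+o_P(1)$ do not affect the limit. Given the design, the $\zeta_{(j)}$ are independent, and their laws tend to $\nu_-$ by (A4). The right tail uses disjoint exponentials and responses, and gives an independent process with $\nu_+$. ∎

### A.3 Proof of Theorem 1

Define $L_n=a_n^{-1}\int Z^2f$. Let $\mathcal D_R$ be the set of $x$ whose window contains a retained pair and no other design point, and put $L_{n,R}=a_n^{-1}\int_{\mathcal D_R}Z^2f$.

*Step 1: the retained pairs.* For a retained pair write $x=X_{(j)}+hu$. Up to endpoints, the window contains exactly this pair when
$$\max(1-l,\ g_j-1)<u<\min(1,\ g_j+r-1).$$
There $Z=\xi_{(j)}+(\xi_{(j+1)}-\xi_{(j)})u/g_j$, whatever the kernel. We also have $f\,dx=(1+o(1))\,t\,du/n$, $g_j=v/k_n$, and $s\sim x_n^\alpha$ at both points.

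The integral of $u^2$ over the limiting interval is $A(l,r)$. By (1) and Lemma 3, $L_{n,R}$ therefore converges in distribution to
$$L_{\infty,R}=\sum t\,(z-z')^2A(l,r)/v^2,$$
where the sum runs over the Poisson process (12).

As $R\to\infty$ these sums increase to the sum $L$ over all $t,v>0$. We use the Laplace functional of a Poisson process and the identity $\int_0^\infty(1-e^{-y/v^2})\,dv=\sqrt{\pi y}$. For $\theta>0$ they give
$$-\log\mathbb Ee^{-\theta L}=\sqrt{\pi\theta}\,\gamma\iiint t^{7/2}e^{-t(l+r)}\sqrt{A(l,r)}\,dt\,dl\,dr=\sqrt{\pi\theta}\,\gamma\,\Theta=b\sqrt{2\theta}.$$
Hence $L$ has the law of $b^2/G^2$.

*Step 2: the other windows.* By (3), Lemma 1(c) and (2),
$$\mathbb E_{\mathbb X}\int_{\mathcal R}Z^2f\le C\int_{I_n}\frac{s^2f}{\lambda}\le\frac{n^{o(1)}}{nh}=o(a_n).\tag{13}$$
Fix $R'$. On the event $\sup_{\mathcal I}Q\le R'k_n$, which depends only on the design,
$$\mathbb E_{\mathbb X}\int_{\mathcal I\setminus\mathcal D_R}Z^2f\le C\int_{\mathcal I\setminus\mathcal D_R}s^2\min(\|w\|_2,R'k_n)^2f .$$
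We bound the expectation of the right side. Every $x\notin\mathcal D_R$ falls into one of three cases.

(i) $g(x)>R/k_n$. Then $Q(x)\le2k_n/R$. By (11) and (8), this case contributes at most $Ca_n/R$.

(ii) $\lambda(x)\notin[2/R,R/2]$. By (11) and (8), this case contributes at most $CR'a_n(1/R+o(1))$.

(iii) $N(x)\ge3$. Fix $\varepsilon\in(0,1/2)$ and suppose that $\|w(x)\|_2>t>\max(1,C_\varepsilon)$. By Lemma 1(a), two points of the window satisfy $|u_i-u_j|<2/t$. Let $j'$ index a third point. By Lemma 1(b),
$$|u_i|>1-\varepsilon,\qquad\text{or}\quad|u_{j'}|>1-\varepsilon,\qquad\text{or}\quad|u_i-u_{j'}|<\varepsilon .$$
The expected number of such triples is at most $C\varepsilon\lambda^3/t$. By (6),
$$\mathbb P\big(x\in\mathcal I,\ N(x)\ge3,\ \|w(x)\|_2>t\big)\le C\varepsilon\,e^{-\kappa\lambda(x)}/t .$$
Integrating in $t$ and using (8), this case contributes at most $Ca_n\big(\varepsilon R'+(1+C_\varepsilon^2)/k_n\big)$. As $\varepsilon$ is arbitrary, the contribution is $o(a_n)$.

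Markov's inequality and (9) now give, for every $\varepsilon'>0$,
$$\limsup_n\mathbb P(L_n-L_{n,R}>\varepsilon')\le\frac C{R'}+\frac{CR'}{\varepsilon'R}.\tag{14}$$
With $R'=\sqrt R$, this tends to zero as $R\to\infty$. Together with Step 1, it proves $L_n\Rightarrow L$.

*Step 3: independence.* For large $n$, $L_{n,R}$ depends only on the observations with $|X_i|>x_n/2$. Put
$$\varphi^{(n)}=\big(\varphi-\mathbb E(\varphi\mid|X|\le x_n/2)\big)\mathbf 1_{\{|X|\le x_n/2\}} .$$
This function is centered and tends to $\varphi$ in $L^2$. Replacing $\varphi$ by $\varphi^{(n)}$ thus changes $n^{-1/2}\sum_i\varphi(X_i,Y_i)$ by $o_P(1)$.

Condition on the indices and values of the observations with $|X_i|>x_n/2$. The new sum then consists of $n(1-o_P(1))$ centered i.i.d. terms. Their variance tends to $\mathbb E\varphi^2$, and they satisfy Lindeberg's condition. The conditional law of the normalized sum therefore tends to $\mathcal N(0,\mathbb E\varphi^2)$ in probability. This gives asymptotic independence from $L_{n,R}$, and by (14) from $L_n$.

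*Step 4: the bias.* Lemma 1(d) and the bound $|B|\le h^2\psi$ on $\mathcal R$ give
$$h^{-4}\int_{\mathcal R}B^2f\to\tfrac14\mu_2^2\,\mathbb E\big(m''(X)^2\big)\quad\text{in probability.}$$
By Lemma 1(a), (10) and (2), $\int_{\mathcal I}B^2f=o_P(a_n)$. Apply the Cauchy–Schwarz inequality separately on $\mathcal R$, using (13), and on $\mathcal I$, using $L_n=O_P(1)$. This gives $\int BZf=o_P(h^4+a_n)$ and completes the proof. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** *If $\phi$ is continuous with at most polynomial growth, then*
$$\int\phi\Delta f=\frac1n\sum_i\phi(X_i)\xi_i+\frac{\mu_2h^2}2\,\mathbb E\big(\phi(X)m''(X)\big)+o_P(n^{-1/2}+h^2)+O_P\Big(\frac{n^{o(1)}}{nh}\Big).$$
*Instead of (A4), it suffices that $\sigma^2\le\psi$.*

*Proof.* On $\mathcal I$ we have $\mathbb E_{\mathbb X}|\phi\Delta|\le n^{o(1)}Q$. By the first bound in (10), this set contributes the last remainder. As in Step 4 above, $\int_{\mathcal R}\phi Bf$ gives the term in $h^2$.

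It remains to treat $\int_{\mathcal R}\phi Zf=\sum_i\omega_i\xi_i$, where
$$n\omega_i=\frac1h\int_{\mathcal R}\phi(x)\lambda(x)w_i(x)\,dx .$$
By Lemma 1(c), $|n\omega_i|\le\psi(X_i)$. By Lemma 1(d), $n\omega_i-\phi(X_i)\to0$ in probability, uniformly over the $X_i$ in a compact set. The conditional variance of $\sqrt n\sum_i(\omega_i-\phi(X_i)/n)\xi_i$ is
$$\frac1n\sum_i\big(n\omega_i-\phi(X_i)\big)^2\sigma^2(X_i).$$
The terms with $|X_i|\le R$ contribute $o_P(1)$. The others have expectation at most $\int_{|x|>R}\psi f$, which is arbitrarily small. ∎

Given the first sample, the mean of $\hat T_1$ is
$$\int\hat m^2f-\Big(\int\hat mf\Big)^2=\operatorname{Var}(m(X))+2\int(m-\mu)\Delta f+\int\Delta^2f-\Big(\int\Delta f\Big)^2 .$$
Apply Lemma 4 with $\phi=m-\mu$ to the second term, and Theorem 1 to the third. By Lemma 4 with $\phi=1$, the last term is $O_P(n^{-1}+h^4+n^{o(1)}(nh)^{-2})$. In view of (2), the conditional mean has the stated expansion.

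The conditional variance of $\hat T_1$ is at most $C\int\hat m^4f/n'$. By (3), Lemma 1 and (10), $\int\hat m^4f=O_P(1+na_n^2)$. The second sample therefore adds an error
$$O_P\big((n')^{-1/2}+a_n\sqrt{n/n'}\big)=o_P(n^{-1/2}+a_n).\qquad∎$$

### A.5 Proof of Theorem 3

A bar marks the objects built with the bandwidth $h_2$, to which the lemmas also apply. By (B0), $n^{o(1)}/(nh_j)=o(n^{-1/2})$ for $j=1,2$.

Put $\Delta_i=\Delta(X_i)$, so that the residuals are $\xi_i-\Delta_i$. Given the first sample, the mean of $\hat T_2$ is
$$\int\hat\sigma^2f=\int\sum_i\bar w_i\xi_i^2\,f+\int\sum_i\bar w_i\,(\Delta_i^2-2\xi_i\Delta_i)\,f.\tag{15}$$
Apply Lemma 4 with $\phi=1$ to the responses $\xi_i^2$. Their regression function is $\sigma^2$, and their conditional variance is at most $\psi$. So the first integral has the expansion in the theorem. We show that the second is $O_P(h_1^4)+o_P(n^{-1/2})$.

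We have $|B(X_i)|\le h_1^2\psi(X_i)$, because $B(X_i)=0$ when $N(X_i)=1$. By (3) and Lemma 1(b), $\mathbb E_{\mathbb X}\Delta_i^4\le\psi(X_i)$. Hence the part of the second integral over $\bar{\mathcal I}$ has conditional absolute mean at most
$$n^{o(1)}\int_{\bar{\mathcal I}}\bar Qf=o_P(n^{-1/2}).$$

The part over $\bar{\mathcal R}$ equals $\sum_i\Omega_i(\Delta_i^2-2\xi_i\Delta_i)$, where $\Omega_i=\int_{\bar{\mathcal R}}\bar w_if$ depends only on the design. By Lemma 1(c), $|\Omega_i|\le C/n$. Let
$$\Lambda=\sum_i\big(|w_i(X_i)|+\|w(X_i)\|_2^2\big),$$
the sum being over $X_i\in I_n$. Each term is at most $C/\lambda(X_i)$ if $X_i\in\mathcal R$, and at most $C$ otherwise. By (6),
$$\mathbb E\Lambda\le Cn\int_{I_n}\big(\lambda^{-1}+e^{-\kappa\lambda}\big)f\le n^{o(1)}/h_1 .$$
Taking conditional expectations, we obtain
$$\sum_i|\Omega_i|\Delta_i^2=O_P\big(h_1^4+n^{o(1)}/(nh_1)\big).$$

For the cross term, write
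$$\sum_i\Omega_i\xi_i\Delta_i=\sum_i\Omega_iB(X_i)\xi_i+\sum_i\Omega_iw_i(X_i)\xi_i^2+\sum_{i\ne j}\Omega_iw_j(X_i)\xi_i\xi_j .$$
Given the design, the first sum is centered with variance $O_P(h_1^4/n)$. The second has absolute mean at most $n^{o(1)}\Lambda/n$. The third is centered with variance at most $n^{o(1)}\Lambda/n^2$. All three are $o_P(n^{-1/2})$, which settles (15).

Finally, Minkowski's inequality gives $\mathbb E_{\mathbb X}(\hat\sigma^2(x))^2\le\psi(x)\|\bar w(x)\|_1^2$. By Lemma 1(c) and (10),
$$\int(\hat\sigma^2)^2f=O_P\big(1+n^{o(1)}/(nh_2^2)\big)=O_P(1).$$
The second sample thus adds an error $O_P((n')^{-1/2})=o_P(n^{-1/2})$. ∎

### A.6 Proof of Proposition 1

Lemma 3 does not involve the kernel. Apply it with $H=3h\sqrt{\log n}$ in place of $h$. Denote by $k_n^H$ and $a_n^H$ the corresponding quantities in (1), so that $a_n^H\sim a_n/(9\log n)$.

Since $\gamma>0$, the mass that (12) gives to
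$$\{v>1/R,\quad l>3,\quad r>3,\quad|z-z'|>1/R\}$$
tends to infinity with $R$. So, for $R$ large, a retained pair $(j,j+1)$ with these properties exists with limiting probability as close to one as we wish. Its gap is at least $H/(Rk_n^H)\ge n^{-2}$.

Let $x\in[X_{(j)}+H/2,\ X_{(j)}+H]$. Both points of the pair are within $H$ of $x$, so the product of their kernel weights is at least $K(0)^2n^{-9}$. Every other design point is at distance at least $2H$ from $x$, so for any other pair this product is at most $K(0)^2n^{-18}$.

Identity (5) holds for any positive weights. It gives $p_{ii'}\le n^{-5}(X_i-X_{i'})^2$ for the other pairs. Summing over them, on the event that the design lies in $I_n$,
$$\sum p_{ii'}\big(1+|\ell_{ii'}(x)|\big)\le n^{-3+o(1)}\big(1+\max_i|Y_i|\big)=o_P(1).$$
Thus $\hat m(x)=(1+o_P(1))\ell(x)+o_P(1)$ uniformly, where $\ell$ is the line through the retained pair.

The values of $m$ contribute at most $n^{o(1)}$ to $\ell(x)$, by the interpolation bound in the proof of Lemma 1(a). The noise contributes at least $(1+o_P(1))\,x_n^\alpha k_n^H/(2R^2)$ in absolute value. Outside an event of vanishing probability, we therefore have $|\hat m-m|\ge x_n^\alpha k_n^H/(3R^2)$ on an interval of $f$-mass at least $1/(3Rn)$. The integrated squared error is then at least $a_n^H/(30R^5)$. ∎

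### A.7 Proof of Corollary 1

Since $\mathbb EY^4<\infty$, we have $\hat\sigma_Y^2-\sigma_Y^2=n^{-1}\sum_i\big((Y_i-\mu)^2-\sigma_Y^2\big)+O_P(1/n)$. Part 4 follows from Theorem 3 and Slutsky's lemma.

Put $p_n=\sqrt n\,h_1^2$ and $q_n=\sqrt n\,a_n$. Theorem 2 gives
$$\sqrt n(\hat S^{(1)}-S)=\frac1{\sqrt n}\sum_i\varphi_1(X_i,Y_i)+\frac{M_1p_n+q_nL_n}{\sigma_Y^2}+o_P(1+p_n+q_n).$$
If $(p_n,q_n)$ has a finite limit $(p,q)$ along a subsequence, then by Theorem 1 the limit law is that of
$$\tau_1G'+\frac{M_1p+qb^2/G^2}{\sigma_Y^2}.$$
This law is normal only if $q=0$, since otherwise it has no mean.

If instead $p_n+q_n\to\infty$ along a subsequence, divide by $p_n+q_n$. Every subsequential limit then has the form $(\theta M_1+(1-\theta)b^2/G^2)/\sigma_Y^2$ with $\theta\in[0,1]$. When $M_1\ne0$ this is almost surely nonzero, so $\sqrt n\,|\hat S^{(1)}-S|\to\infty$ in probability along that subsequence.

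By (1),
$$p_nq_n=c^{-2}x_n^{2(\alpha+1-\beta)},\qquad x_n\asymp(\log n)^{1/\beta}.$$
This product tends to zero, is constant, or tends to infinity in cases 1, 2 and 3 respectively. The condition in part 1 says exactly that $p_n\to0$ and $q_n\to0$. Parts 1 to 3 follow. ∎
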